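# Running Primal-Dual Gradient Method Without Convexity of the Lagrangian

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks whether the running primal-dual gradient method needs a locally convex Lagrangian in order to follow a local minimizer of a time-varying nonconvex problem. For inequality constraints it does not. Let $\Delta$ be the sampling period, $\alpha$ the primal step size and $\eta\alpha$ the dual step size. Under the Mangasarian–Fromovitz constraint qualification and strong second-order sufficiency, the unmodified method with a large gain $\eta$ tracks a Lipschitz Karush–Kuhn–Tucker (KKT) trajectory with primal error $O(\Delta/\alpha+\eta^{-1/2}+\sqrt\alpha)$. Each of the three terms is necessary. The result needs no regularization, augmentation or estimate of the multipliers, and it holds even when the KKT point repels the iteration and the multipliers never converge. We also show that the primal iterates approach the perturbed sweeping process of the nonconvex feasible set at the sharp rate $\eta^{-1/4}$.

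**Key words.** time-varying optimization, nonconvex optimization, running algorithms, tracking, constraint qualification, sweeping process.

## 1. Introduction

The subject of this paper is the problem

$$
\min_{x\in\mathcal X(t)}\ c(x,t)\qquad\text{s.t.}\qquad f(x,t)\le 0, \tag{1.1}
$$

where $t\in[0,S]$, the set $\mathcal X(t)\subseteq\mathbb R^n$ is convex, and neither the cost $c$ nor the $m$ components of $f$ need be convex. Tang, Dall'Anese, Bernstein and Low [16] follow a KKT trajectory $z^*(t)=(x^*(t),\lambda^*(t))$ by taking one projected descent-ascent step per sample on the regularized Lagrangian $c+\lambda^Tf-\frac\epsilon2\|\lambda-\lambda_{\rm prior}\|^2$. They prove that suitable parameters give a bounded tracking error whenever

$$
\Lambda_m>M_\lambda M_{nc}. \tag{1.2}
$$

Here $\Lambda_m$ is a lower bound on the curvature of the Lagrangian in *all* directions, $M_\lambda$ is the error of the estimate $\lambda_{\rm prior}$, and $M_{nc}$ bounds the curvature of the nonconvex constraints.

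Some convexity of this kind looks unavoidable. At a local minimizer the Lagrangian may be concave across the active constraints, and the KKT point can then be a repelling equilibrium. However, the error norm of [16] weights the multipliers by $\eta^{-1/2}$, and the experiment there uses $\eta=7.5\times10^4$ with $\eta\epsilon=0.75$. In that norm, even a large oscillation of the multipliers is a small error. This suggests a question that linearization does not answer: *how far from the trajectory can an unstable run actually go?*

We show that it cannot go far. The projection of the multipliers onto $\mathbb R^m_+$ dissipates the oscillation. It does so because of the constraint qualification, which in [16] serves only to ensure that multipliers exist. The contributions are the following.

(i) We prove a tracking bound in which (1.2) is replaced by the constraint qualification and strong second-order sufficiency (Theorem 3.2). The estimate $\lambda_{\rm prior}$ is arbitrary, and $\epsilon=0$ is allowed.

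(ii) We give one quadratic program on which this bound is attained, up to a constant, for all admissible step sizes (Proposition 3.5).

(iii) We identify the limit of the method as $\eta\to\infty$, also far from any KKT point. It is the gradient flow swept by the nonconvex feasible set, and the approximation error has order $\eta^{-1/4}$ (Theorem 4.1 and Proposition 4.2).

(iv) We show that the multipliers can oscillate forever while the minimizer is tracked, and that the method can diverge if the constraint qualification is dropped (Section 5).

The iteration goes back to Arrow, Hurwicz and Uzawa [1]. Its classical local theory assumes a positive definite Hessian of the Lagrangian [3], and the usual way around this assumption is to restore stability. This is done by augmentation [3], or by optimistic or proportional dual feedback [4, 13]. For time-varying problems, the closest work besides [16] is that of Vaquero and Cortés [17], who obtain tracking under second-order sufficiency by adding a proximal convexification and an outer flow. Path-following methods [5, 9] need no convexity, and [9] allows nonunique multipliers, but they solve subproblems built from second derivatives. In the present paper the algorithm is unchanged and the instability remains.

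Two earlier ideas enter the analysis. Lin, Jin and Jordan [10] showed that descent-ascent with a fast maximizing player finds approximate stationary points of static nonconvex-concave problems; their dual domain is compact. The use of a Slater point to bound uncapped dual iterates comes from convex programming [12, 18]. We apply the latter idea in balls of radius about $\eta^{-1/2}$, where the constraints are nearly affine.

As for the continuous-time limit, Moreau's catching-up scheme [11] and the anti-windup approximations of [7] project onto the feasible set. The scheme shown to have order $1/2$ by Bernicot and Venel [2] projects onto a polyhedral approximation of it. We obtain order $1/2$ with projections onto $\mathcal X(t)$ and $\mathbb R^m_+$ only.

Section 2 presents the setting, Section 3 the tracking results, and Section 4 the continuous-time limit. Section 5 contains two examples and Section 6 concludes. The longer proofs are in the appendices.

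### Notation

The norm $\|\cdot\|$ is Euclidean, $[\cdot]_+$ is the positive part, and $\mathbf 1$ is the vector of ones. Vector inequalities are componentwise. For a closed convex set $Q$, $\mathcal P_Q$ is the projection and $N_Q$ the normal cone. We write $J$ for the Jacobian of $f$ in $x$, $\mathcal L=c+\lambda^Tf$ for the Lagrangian, and $\mathcal F(t)$ for the feasible set of (1.1). With $\Delta=S/T$, a subscript $\tau$ on the data or on a trajectory means evaluation at $t=\tau\Delta$.

## 2. Problem formulation and algorithm

The following assumption is in force throughout.

**Assumption 2.1.** (a) The sets $\mathcal X(t)$ are nonempty, closed and convex, and are Lipschitz in $t$ for the Hausdorff distance.

(b) The functions $c$ and $f$ are differentiable in $x$, and $c,f,\nabla_xc,J$ are locally Lipschitz on $\mathbb R^n\times[0,S]$.

We use the form of the Mangasarian–Fromovitz condition adopted in [16]. It holds at a pair $(x,t)$ with $x\in\mathcal F(t)$ if

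$$
\lambda\ge0,\quad \lambda^Tf(x,t)=0,\quad -J(x,t)^T\lambda\in N_{\mathcal X(t)}(x)\quad\Longrightarrow\quad\lambda=0. \tag{2.1}
$$

It enters through the following version of Robinson's stability theorem [14].

**Lemma 2.2.** *Let (2.1) hold on a compact set $\mathcal K$ of feasible pairs. There are $K>0$ and $\delta_1\in(0,1]$ with the following property, where $\mathcal U$ denotes the closed $\delta_1$-neighborhood of $\mathcal K$. If $(x,t)\in\mathcal U$, $x\in\mathcal X(t)$, $0<r\le\delta_1$ and $f(x,t)\le r\mathbf 1$, then some $p\in\mathcal X(t)$ satisfies*

$$
\|p-x\|\le Kr,\qquad f(p,t)\le-r\mathbf 1 .
$$

*Proof.* By compactness it suffices to work near one point $(\bar x,\bar t)\in\mathcal K$. By (2.1) and convex separation, there are $q\in\mathcal X(\bar t)$ and $\theta>0$ such that $\nabla_xf_i(\bar x,\bar t)^T(q-\bar x)\le-2\theta$ for every active index $i$. Put $p=x+(2r/\theta)(\mathcal P_{\mathcal X(t)}[q]-x)$. For $(x,t)$ near $(\bar x,\bar t)$ and small $r$, we have $p\in\mathcal X(t)$, and the mean value theorem gives $f_i(p,t)\le f_i(x,t)-2r$ for the active indices. The other components stay below a negative constant. ∎

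Starting from $z_0=(x_0,\lambda_0)\in\mathcal X_0\times\mathbb R^m_+$, the method of [16] computes $z_\tau=(x_\tau,\lambda_\tau)$ by

$$
\begin{aligned}
x_\tau&=\mathcal P_{\mathcal X_\tau}\big[x_{\tau-1}-\alpha\nabla_x\mathcal L_\tau(x_{\tau-1},\lambda_{\tau-1})\big],\\
\lambda_\tau&=\big[\lambda_{\tau-1}+\eta\alpha\big(f_\tau(x_{\tau-1})-\epsilon(\lambda_{\tau-1}-\lambda_{\rm prior})\big)\big]_+ .
\end{aligned} \tag{2.2}
$$

As in [16], we set $\|(x,\lambda)\|_\eta^2=\|x\|^2+\eta^{-1}\|\lambda\|^2$. We also write

$$
\omega=\eta^{-1/2},\qquad h=\alpha/\omega .
$$

**Definition 2.3.** Fix any $\kappa\ge0$ and $\lambda_{\rm prior}\in\mathbb R^m_+$. For $h_0\in(0,1]$, the parameters are *$h_0$-admissible* if

$$
\omega\le h_0,\qquad h\le h_0,\qquad 0\le\eta\epsilon\le\kappa,\qquad \Delta\le\alpha .
$$

This allows both the unregularized method and the tuning $\eta\epsilon=\Lambda_m$ derived in [16].

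*Remark 2.4.* Both theorems below show that $x_\tau$ stays near a compact curve. In proving them we may therefore multiply $c$ and $f$ by a smooth cutoff equal to one on a large ball. We may then assume that one constant $L\ge1$ bounds $\|\nabla_xc\|$, $\|J\|$ and all Lipschitz constants in Assumption 2.1 globally. We freeze the data for $t>S$, so that (2.2) is defined for all $\tau$. The letter $C$ denotes constants that may depend on the problem, $\kappa$ and $\lambda_{\rm prior}$, but not on $\Delta,\alpha,\eta,\epsilon$ or $h_0$.

It is convenient to pair $x_\tau$ with the multiplier that produced it. Define

$$
y_\tau=\lambda_{\tau-1},\qquad g_\tau=\nabla_x\mathcal L_\tau(x_{\tau-1},y_\tau),\qquad d_\tau=f_{\tau-1}(x_{\tau-2})-\epsilon(y_{\tau-1}-\lambda_{\rm prior}).
$$

For $\tau\ge2$ the dual update reads

$$
\omega^2(y_\tau-y_{\tau-1})=\alpha(d_\tau+\xi_\tau),\qquad \xi_\tau\ge0,\qquad y_\tau^T\xi_\tau=0, \tag{2.3}
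$$

where $\xi_\tau$ records the action of the projection. Nonexpansiveness and $\Delta\le\alpha$ give, for $\tau\ge1$,

$$
\|x_\tau-x_{\tau-1}\|\le\alpha\|g_\tau\|+L\Delta\le2L\alpha(1+\|y_\tau\|). \tag{2.4}
$$

**Lemma 2.5.** *Let the parameters be $1$-admissible, let $\tau\ge2$, and put $M_\tau=1+\|y_{\tau-1}\|+\|y_\tau\|$. Then*

$$
\begin{aligned}
\|d_\tau-f_{\tau-1}(x_{\tau-1})\|&\le C(\alpha+\omega^2)(1+\|y_{\tau-1}\|),\\
\|d_\tau-f_\tau(x_\tau)\|&\le C(\alpha+\omega^2)M_\tau .
\end{aligned} \tag{2.5}
$$

*Moreover, for all $p\in\mathcal X_\tau$ and $\mu\in\mathbb R^m_+$,*

$$
\|x_\tau-p\|^2\le\|x_{\tau-1}-p\|^2-2\alpha g_\tau^T(x_\tau-p), \tag{2.6}
$$

$$
\omega^2\|y_\tau-\mu\|^2\le\omega^2\|y_{\tau-1}-\mu\|^2+2\alpha(y_\tau-\mu)^Td_\tau-2\alpha\mu^T\xi_\tau, \tag{2.7}
$$

*where (2.7) also holds for each component separately, and*

$$
\begin{aligned}
\|x_\tau-p\|^2+\omega^2\|y_\tau\|^2\le{}&\|x_{\tau-1}-p\|^2+\omega^2\|y_{\tau-1}\|^2\\
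&-2\alpha\nabla c_\tau(x_{\tau-1})^T(x_\tau-p)+2\alpha y_\tau^Tf_\tau(p)\\
&+C\alpha\big[M_\tau\|x_\tau-p\|^2+\alpha^2M_\tau^3+(\alpha+\omega^2)M_\tau^2\big].
\end{aligned} \tag{2.8}
$$

*Proof.* The bounds (2.5) follow from (2.4) and $\epsilon\le\kappa\omega^2$. The inequality $\|u\|^2-\|v\|^2\le2u^T(u-v)$ gives (2.6) by the variational characterization of the projection, and (2.7) by (2.3). For (2.8), add (2.6) and (2.7) with $\mu=0$. Then use (2.4), (2.5) and

$$
\|f_\tau(p)-f_\tau(x_\tau)-J_\tau(x_{\tau-1})(p-x_\tau)\|\le C\big(\|x_\tau-p\|^2+\|x_\tau-x_{\tau-1}\|^2\big).\qquad∎
$$

## 3. Main tracking results

Given a feasible trajectory $x^*$, let $\mathcal M(t)$ be its set of multipliers. It consists of the $\lambda\ge0$ with $\lambda^Tf(x^*(t),t)=0$ and $-\nabla_x\mathcal L(x^*(t),\lambda,t)\in N_{\mathcal X(t)}(x^*(t))$.

**Assumption 3.1.** (a) The Hessians in $x$ of $c$ and of each $f_i$ exist and are continuous in $(x,t)$.

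(b) The trajectory $z^*=(x^*,\lambda^*)$ is Lipschitz. For every $t$ we have $x^*(t)\in\mathcal F(t)$ and $\lambda^*(t)\in\mathcal M(t)$, and (2.1) holds at $(x^*(t),t)$.

(c) For every $t$ and $\mu\in\mathcal M(t)$, we have $u^T\nabla^2_{xx}\mathcal L(x^*(t),\mu,t)u>0$ for all $u\ne0$ such that

$$
\nabla_xc(x^*(t),t)^Tu=0,\qquad \mu_i\nabla_xf_i(x^*(t),t)^Tu=0\quad(i=1,\dots,m).
$$

When $\mathcal X(t)=\mathbb R^n$, part (c) is the strong second-order sufficient condition of Kojima's stability theory [8]. The Hessian may have arbitrarily negative eigenvalues. Multipliers may be nonunique, strict complementarity may fail, and the active set may change.

**Theorem 3.2.** *Under Assumptions 2.1 and 3.1 there are $h_0,\delta,\gamma,C>0$ with the following property. If the parameters are $h_0$-admissible, $\Delta/\alpha\le h_0$ and $\|z_0-z_0^*\|_\eta\le\delta$, then for $\tau=1,\dots,T$,*

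$$
\|z_\tau-z^*_\tau\|_\eta\le C\exp(-\gamma\alpha\tau)\,\|z_0-z^*_0\|_\eta+C\zeta,\qquad
\zeta:=\frac\Delta\alpha+\frac1{\sqrt\eta}+\sqrt\alpha . \tag{3.1}
$$

The proof rests on two lemmas, proved in Appendices A and B. The first uses only the constraint qualification. It says that after a short transient the multipliers are bounded independently of $\eta$.

**Lemma 3.3.** *Let $\mathcal K$ and $\mathcal U$ be as in Lemma 2.2. There are $h_*,B>0$ with the following property. Suppose that the parameters are $h_*$-admissible, that*

$$
\varrho:=\omega(1+\|\lambda_0\|)+\max_i[f_i(x_0,0)]_+\le h_*,
$$

*and that $(x_\tau,\tau\Delta)\in\mathcal U$ for $0\le\tau<T'$, where $T'\le T+1$. Then there is an index $s_0\ge1$ with $\alpha s_0\le B\varrho$ such that*

$$
\|x_\tau-x_0\|+\omega\|y_\tau\|\le B\varrho\qquad(1\le\tau\le\min\{s_0,T'\}), \tag{3.2}
$$

$$
\|y_\tau\|\le B,\qquad f_\tau(x_\tau)\le B\omega\mathbf 1\qquad(s_0\le\tau\le T'). \tag{3.3}
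$$

If $x_0$ is feasible and $\lambda_0$ is fixed, then $\varrho=O(\omega)$. In that case (3.2) shows that (3.3) holds from $\tau=1$ on, with a larger constant.

The second lemma replaces the one-step contraction of [16] by a contraction over a window whose length is proportional to the current error. Put

$$
e_\tau=\|(x_\tau,y_\tau)-z_\tau^*\|_\eta .
$$

**Lemma 3.4.** *Under Assumption 3.1, for every $B>0$ there is $\gamma\in(0,1)$ such that the following holds for all $1$-admissible parameters. Let $s\ge1$, $\zeta/\gamma\le e_s\le\gamma$ and $N=\lceil e_s/\alpha\rceil$. If $s+N\le T$ and $\|y_\tau\|\le B$ for $s\le\tau\le s+N$, then*

$$
e_{s+N}\le\exp(-\gamma\alpha N)\,e_s .
$$

*Proof of Theorem 3.2.* Let $\mathcal K$ be the graph of $x^*$. Take $B$ from Lemma 3.3 and then $\gamma$ from Lemma 3.4. Let $T'$ be the first index $\tau\le T$ with $\|x_\tau-x_\tau^*\|>\delta_1$, or $T$ if there is none.

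Write $e_0=\|z_0-z_0^*\|_\eta$. Since $\varrho\le C(e_0+\omega)$, Lemma 3.3 applies when $\delta$ and $h_0$ are small. It gives $\alpha s_0\le1$ and

$$
e_\tau\le C(e_0+\omega)\qquad(1\le\tau\le\min\{s_0,T'\}). \tag{3.4}
$$

Suppose $s_0<T'$. By (2.4), (3.3) and the Lipschitz continuity of $z^*$,

$$
e_\tau\le e_s+C\alpha(\tau-s)+C\omega\qquad(s_0\le s\le\tau\le T'). \tag{3.5}
$$

While $s_j<T'$, set $s_{j+1}=s_j+1$ if $e_{s_j}<\zeta/\gamma$, and $s_{j+1}=s_j+\lceil e_{s_j}/\alpha\rceil$ otherwise. Use (3.5) in the first case and Lemma 3.4 in the second. By induction, whenever $s_j\le T'$,

$$
e_{s_j}\le\max\big\{\exp(-\gamma\alpha(s_j-s_0))\,e_{s_0},\ C\zeta\big\}\le\gamma .
$$

The last inequality holds for small $\delta$ and $h_0$, by (3.4) and $\zeta\le3h_0$. Since $\alpha(s_{j+1}-s_j)\le e_{s_j}+\alpha\le2$, inequality (3.5) covers the intermediate indices. Together with (3.4), which alone suffices if $s_0\ge T'$, this yields

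$$
e_\tau\le C\exp(-\gamma\alpha\tau)e_0+C\zeta\qquad(1\le\tau\le T').
$$

For small $\delta$ and $h_0$ the right-hand side is below $\delta_1$. Hence no exit occurs and $T'=T$. This proves the primal part of (3.1). The dual part follows from Lemma 3.3 with $T'=T+1$, because $\lambda_\tau=y_{\tau+1}$. ∎

With $\eta\epsilon$ fixed, the eventual error bound of [16] has order $\Delta/\alpha+M_\lambda\eta^{-1/2}$, and its contraction factor requires $\alpha\eta=O(1)$. In that range $\sqrt\alpha=O(\eta^{-1/2})$, so for $M_\lambda>0$ the bound (3.1) has the same order without (1.2).

The two sets of hypotheses are not nested. When multipliers are unique, (1.2) implies Assumption 3.1(c). On the other hand, the bound in [16] has explicit constants, and it uses neither (2.1) nor Lipschitz dependence of the data on $t$.

### 3.1. Sharpness and choice of parameters

Consider the following problem in $x=(a,b,w)\in\mathbb R^3$, with $S=1$:

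$$
\min\ \tfrac12a^2-b+\tfrac12(w-t)^2\qquad\text{s.t.}\qquad b\le0,\quad b+\phi(t)a\le0 . \tag{3.6}
$$

For Lipschitz $\phi$ it satisfies Assumptions 2.1 and 3.1, with $x^*(t)=(0,0,t)$ and $\lambda^*=(1,0)$.

**Proposition 3.5.** *Let $\phi(t)=t$, $\epsilon=0$ and $z_0=0$. There are $c_0,h_0>0$ such that, for all $h_0$-admissible parameters with $\Delta/\alpha\le h_0$,*

$$
\max_{\tau\le T}\|x_\tau-x_\tau^*\|\ge c_0\zeta .
$$

The proof is in Appendix C. Here $\|z_0-z_0^*\|_\eta=\omega$, so the upper bound (3.1) is also of order $\zeta$. Proposition 5.1 shows that the term $\eta^{-1/2}$ can persist after every transient.

The best order over these parameters is therefore $\Delta^{1/3}$. It is attained by $\alpha=\Delta^{2/3}$ and any $\eta$ between $\Delta^{-2/3}$ and $h_0^2\Delta^{-4/3}$.

## 4. Continuous-time limit

Let $\alpha=\beta\Delta$ with $\beta$ fixed. After rescaling time we may assume $\beta\ge1$. For fixed $\eta$, it is shown in [16] that the limits of (2.2) as $\Delta\to0$ solve a sweeping process on the convex set $\mathcal X(t)\times\mathbb R^m_+$. Under the hypotheses of Theorem 3.2, these limits inherit (3.1) with $\zeta=\beta^{-1}+\eta^{-1/2}$.

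We now let $\eta\to\infty$ as well. The limit is a process in the primal variable alone:

$$
-\frac{d}{dt}\bar x(t)-\beta\nabla_xc(\bar x(t),t)\in N_{\mathcal F(t)}(\bar x(t))\quad\text{a.e.},\qquad \bar x(t)\in\mathcal F(t). \tag{4.1}
$$

Here

$$
N_{\mathcal F(t)}(x):=N_{\mathcal X(t)}(x)+\{J(x,t)^T\mu:\ \mu\ge0,\ \mu^Tf(x,t)=0\},
$$

which under (2.1) is the usual normal cone [15, Theorem 6.14]. For the existence theory of nonconvex sweeping processes, see [6]. Assumption 3.1 is not needed in this section.

**Theorem 4.1.** *Let $\bar x$ be a Lipschitz solution of (4.1) along which (2.1) holds. Let $x_0=\bar x(0)$ and fix $\lambda_0\ge0$. There are $h_0,C>0$ such that, for all $h_0$-admissible parameters with $\alpha=\beta\Delta$,*

$$
\max_{\tau\le T}\|x_\tau-\bar x(\tau\Delta)\|\le C\eta^{-1/4}. \tag{4.2}
$$

*In particular, $\eta=(h_0/\alpha)^2$ gives the error $O(\sqrt\Delta)$. The constants depend only on $m,\beta,S,L,K,\delta_1,\kappa,\lambda_{\rm prior},\lambda_0$ and the Lipschitz constant of $\bar x$.*

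*Proof.* Let $\mathcal K$ be the graph of $\bar x$, and put $u_\tau=x_\tau-\bar x_\tau$. Let $T'$ be the first index $\tau\le T$ with $\|u_\tau\|>\delta_1$, or $T$ if there is none. By Lemma 3.3 and (2.4), for $1\le\tau\le T'$,

$$
\|y_\tau\|\le C,\qquad f_\tau(x_\tau)\le C\omega\mathbf 1,\qquad\|x_\tau-x_{\tau-1}\|\le C\alpha .
$$

The function $v(t)=-\beta^{-1}\frac d{dt}\bar x(t)-\nabla_xc(\bar x(t),t)$ is essentially bounded. For almost every $t$, it is the sum of an element of $N_{\mathcal X(t)}(\bar x(t))$ and $J(\bar x(t),t)^T\mu$, where $\mu\ge0$ is complementary to $f(\bar x(t),t)$. Consequently,

$$
v(t)^T(p-\bar x(t))\le\mu^Tf(p,t)+L\|\mu\|\|p-\bar x(t)\|^2\qquad(p\in\mathcal X(t)). \tag{4.3}
$$

Insert the point $p$ of Lemma 2.2, divide by $r$ and let $r\to0$. This gives $\|\mu\|\le K\|v(t)\|\le C$.

For $t\in[(\tau-1)\Delta,\tau\Delta]$, now apply (4.3) to $p=\mathcal P_{\mathcal X(t)}[x_\tau]$, which is within $L\Delta$ of $x_\tau$. Since $\Delta\le\alpha\le\omega$, we get $v(t)^Tu_\tau\le C(\omega+\|u_\tau\|^2)$. Therefore

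$$
\begin{aligned}
\|x_{\tau-1}-\bar x_\tau\|^2-\|u_{\tau-1}\|^2
&=2\beta\int_{(\tau-1)\Delta}^{\tau\Delta}\big(\nabla_xc(\bar x(t),t)+v(t)\big)^Tu_\tau\,dt+O(\alpha^2)\\
&\le2\alpha\nabla c_\tau(\bar x_\tau)^Tu_\tau+C\alpha(\omega+\|u_\tau\|^2).
\end{aligned}
$$

Substitute this in (2.8) with $p=\bar x_\tau$. The term $y_\tau^Tf_\tau(\bar x_\tau)$ is nonpositive, and the two gradients of $c$ differ by at most $C(\|u_\tau\|+\alpha)$. Thus $E_\tau=\|u_\tau\|^2+\omega^2\|y_\tau\|^2$ satisfies

$$
E_\tau\le E_{\tau-1}+C\alpha(E_\tau+\omega)\quad(2\le\tau\le T'),\qquad E_1\le C\omega^2 .
$$

Since $\alpha T=\beta S$, the discrete Gronwall inequality gives $E_\tau\le C\omega$. For small $h_0$ this excludes an exit and proves (4.2). ∎

The exponent in (4.2) cannot be improved uniformly, even for time-invariant data.

**Proposition 4.2.** *Delete $w$ and its cost term from (3.6). Take $\phi\equiv\sqrt\alpha$, $\beta=1$, $\epsilon=0$ and $z_0=0$. Then $\bar x\equiv0$ solves (4.1), and there are $c_0,h_0>0$ such that $\max_{\tau\le T}\|x_\tau\|\ge c_0\sqrt h\,\eta^{-1/4}$ for all $h_0$-admissible parameters.*

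The constants of Theorem 4.1 are uniform over this family, and $h$ may be held fixed as $\eta\to\infty$. The proof is in Appendix C.

## 5. Two examples

Consider the scalar problem

$$
\min\ -x-\tfrac12x^2\qquad\text{s.t.}\qquad x\le0 . \tag{5.1}
$$

Its KKT point $z^*=(0,1)$ satisfies Assumption 3.1, while (1.2) fails because $\nabla^2_{xx}\mathcal L=-1$. The data are time-invariant, so Theorem 3.2 applies with arbitrarily large $T$.

**Proposition 5.1.** *Let $\lambda_{\rm prior}=1$ and $\kappa=1$, and take $\delta$ and $h_0\le1/5$ from Theorem 3.2. If the parameters are $h_0$-admissible and $0<\|z_0-z^*\|_\eta\le\delta$, then $\lambda_\tau=0$ for infinitely many $\tau$, and*

$$
\tfrac15\eta^{-1/2}\le\limsup_{\tau\to\infty}|x_\tau|\le C(\eta^{-1/2}+\sqrt\alpha).
$$

*Proof.* The upper bound is (3.1). Every step ending with $\lambda_\tau>0$ multiplies $(x,\lambda-1)$ by $I+\alpha G$, where

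$$
G=\begin{pmatrix}1&-1\\ \eta&-\eta\epsilon\end{pmatrix}.
$$

Since $G$ has nonnegative trace and positive determinant, both eigenvalues of $I+\alpha G$ have modulus greater than one. The orbit therefore never lands on $z^*$. It is bounded by (3.1), so $\lambda_\tau=0$ infinitely often.

Let $\lambda_s=0$ and $n_0=\lceil1/h\rceil$, and suppose that $|x_\tau|\le\omega/5$ for $s\le\tau\le s+n_0$. For $j<n_0$ we then have $\lambda_{s+j}\le j(h/5+\alpha)\le2/5$. Each of these steps increases $x$ by at least $\alpha/2$. The total increase is at least $\omega/2$, a contradiction. ∎

Thus the KKT point repels the iteration even with an exact prior, and yet the minimizer is tracked.

Now add the constraint $-x\le0$ to (5.1). The KKT points have $x=0$ and $\lambda^{(1)}-\lambda^{(2)}=1$. Every hypothesis of Theorem 3.2 holds except (2.1).

**Proposition 5.2.** *Let $\epsilon=0$ and let $\alpha,\eta>0$ be arbitrary. If $z_0$ is not a KKT point and $\lambda_0^{(1)}+\lambda_0^{(2)}>1$, then $(x_\tau)$ is unbounded.*

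*Proof.* Put $\mu=\lambda^{(1)}-\lambda^{(2)}$ and $\Sigma=\lambda^{(1)}+\lambda^{(2)}$. The sequence $\Sigma_\tau$ is nondecreasing, and

$$
\begin{pmatrix}x_\tau\\ \mu_\tau-1\end{pmatrix}
=\begin{pmatrix}1+\alpha&-\alpha\\2\eta\alpha&1\end{pmatrix}
\begin{pmatrix}x_{\tau-1}\\ \mu_{\tau-1}-1\end{pmatrix}
\pm\begin{pmatrix}0\\ \Sigma_\tau-\Sigma_{\tau-1}\end{pmatrix}.
$$

Both eigenvalues again lie outside the closed unit disk. If $\Sigma_\tau>\Sigma_{\tau-1}$, then one multiplier is zero, so $\Sigma_\tau=|\mu_\tau|$.

Suppose that $(x_\tau)$ is bounded. The first row bounds $\mu_\tau$. Hence $\Sigma_\tau$ is bounded and its increments tend to zero. Solving the recursion backward gives $(x_\tau,\mu_\tau)\to(0,1)$. Since $\Sigma_0>1$, the increments eventually vanish, so $(x_\tau,\mu_\tau)=(0,1)$ for large $\tau$. At the first step reaching this value, $|\mu_\tau|<\Sigma_\tau$, so the increment is zero. This contradicts the invertibility of the matrix. ∎

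## 6. Conclusions and future directions

For inequality-constrained problems, the running primal-dual method with a large dual gain follows local minimizers under standard stability conditions of nonlinear programming. Convexity of the Lagrangian, regularization and stability of the KKT point are all unnecessary. Proposition 5.2 shows that this mechanism does not extend to equality constraints written as two inequalities.

Three questions remain open.

(1) Lemma 3.4 is proved by compactness, so the constants in Theorem 3.2 are not explicit. Explicit values would help in tuning the method.

(2) The term $\sqrt\alpha$ in Proposition 3.5 comes from two nearly parallel constraints. We have not determined whether it disappears when the active gradients are linearly independent.

(3) Theorem 4.1 assumes no regularity of the multipliers, whereas Theorem 3.2 keeps the Lipschitz assumption of [16]. We do not know the sharp tracking bound when the optimal multipliers jump.

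## Appendix A. Proof of Lemma 3.3

Put

$$
R_\tau=\|y_\tau\|+\omega^{-1}\max_i[f_{\tau,i}(x_\tau)]_+,\qquad n_0=\lceil1/h\rceil,
$$

so that $\omega\le\alpha n_0\le2\omega$.

**Claim.** *There are an integer $k\ge1$ and constants $h_1,C_1>0$ with the following property. Let $s\ge1$, $(x_s,s\Delta)\in\mathcal U$ and $R\ge\max\{R_s,2k\}$, and assume $h\le h_1$ and $R\omega\le h_1$. Then $R_\tau\le C_1R$ for $s\le\tau\le s+kn_0$, and $R_{s'}\le R/2$ for some $s'\in(s,s+kn_0]$.*

In Steps 1 and 2, the constants $C$ do not depend on $k$ or $R$. The number $h_1$ is chosen last.

*Step 1: an energy bound.* The window satisfies $\alpha kn_0\le2k\omega\le R\omega$. Lemma 2.2 with $r=3L^2R\omega$ gives a point $p_s$. Set $p_\tau=\mathcal P_{\mathcal X_\tau}[p_{\tau-1}]$ for $\tau>s$. Then $\|p_\tau-p_{\tau-1}\|\le L\alpha$, and hence

$$
f_\tau(p_\tau)\le-R\omega\mathbf 1\qquad(s\le\tau\le s+kn_0). \tag{A.1}
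$$

Let $E_\tau=\|x_\tau-p_\tau\|^2+\omega^2\|y_\tau\|^2$, so that $E_s\le CR^2\omega^2$. We prove by induction that $E_\tau\le A^2R^2\omega^2$ on the window, for a constant $A\ge1$ chosen below.

Assume this for the indices before $\tau$, and let $s<j\le\tau$. By (A.1), $f_{j-1}(x_{j-1})\le LAR\omega\mathbf 1$, so (2.5) gives $d_j\le CAR\omega\mathbf 1$. The dual update and (2.4) then yield, for small $h_1$,

$$
\|y_j\|\le(1+Ch)AR\le2AR,\qquad M_j\le4AR,\qquad\|x_j-p_j\|\le2AR\omega .
$$

We also have $\|x_{j-1}-p_j\|^2\le\|x_{j-1}-p_{j-1}\|^2+C\alpha AR\omega$. Summing (2.8) with $p=p_j$ and using (A.1), we obtain

$$
E_\tau+2R\omega\sum_{j=s+1}^\tau\alpha\|y_j\|\le R^2\omega^2\big[C+CA+CkA^3(R\omega+h)\big],
$$

with $C$ independent of $A$. Choose $A$ so that $C+CA+1\le A^2$, and require $2CkA^3h_1\le1$. This closes the induction, and $A$ does not depend on $k$. It follows that

$$
R_\tau\le(1+L)AR\quad(s\le\tau\le s+kn_0),\qquad\sum_{j=s+1}^{s+kn_0}\alpha\|y_j\|\le A^2R\omega .
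$$

*Step 2: a block with small multipliers.* Divide $(s,s+kn_0]$ into $k$ blocks of $n_0$ indices. One block $Q=\{q+1,\dots,q+n_0\}$ satisfies

$$
\sum_{j\in Q}\alpha\|y_j\|\le C\omega R/k . \tag{A.2}
$$

In particular, $\|y_{s'}\|\le CR/k$ for some $s'\in Q$. By (2.4) and $R\ge2k$, we have $\|x_j-x_{s'}\|\le C\omega R/k$ for $j\in Q$. Require $h_1\le1/k$. Then (2.5) gives

$$
d_j\ge f_{s'}(x_{s'})-C_2(\omega R/k)\mathbf 1\qquad(j\in Q),
$$

with $C_2$ independent of $k$.

Suppose that $\psi:=f_{s',i}(x_{s'})/\omega-C_2R/k$ is positive for some $i$. The dual update gives $y_{q+j,i}\ge jh\psi$ for $1\le j\le n_0$. The left-hand side of (A.2) is therefore at least $\alpha hn_0^2\psi/2\ge\omega\psi/2$, and so $\psi\le CR/k$.

We conclude that $R_{s'}\le C_3R/k$ with $C_3$ independent of $k$. Choosing $k\ge2C_3$, and then $h_1$, proves the claim.

*Step 3: iteration.* By (2.4), $\|x_1-x_0\|+\omega R_1\le C\varrho$. Let $\nu\ge0$ be the least integer with $\bar R:=2^{\nu+1}k\ge R_1$. Since $\varrho\ge\omega$, we have $\omega\bar R\le C\varrho\le h_1$ for small $h_*$.

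Starting at $s=1$, apply the claim $\nu$ times, with $R=\bar R,\bar R/2,\dots,4k$, and afterwards repeatedly with $R=2k$. Each application starts at the index $s'$ found by the previous one, and is valid as long as that index is below $T'$. Let $s_0$ be the index reached after the first $\nu$ applications, or $T'+1$ if the process stops sooner.

Then $\alpha s_0\le2\alpha+2k\nu\omega\le C\varrho$. During an application with parameter $R$, we have $\|y_\tau\|\le C_1R$, and $x$ moves by at most $C\omega R$. Summing the geometric series gives (3.2). The applications with $R=2k$ give (3.3). ∎

## Appendix B. Proof of Lemma 3.4

Suppose that the lemma fails for a sequence $\gamma\to0$. We suppress the sequence index and write $e=e_s$. Then

$$
e\to0,\qquad\zeta=o(e),\qquad e_{s+N}^2-e^2\ge-\alpha N\,o(e^2). \tag{B.1}
$$

In particular, $\alpha+\omega^2=o(e^2)$, $\alpha N/e\to1$ and $N\Delta=o(e)$. Let $u_\tau=x_\tau-x^*_\tau$. By (2.4), $\|u_\tau-u_{\tau-1}\|=O(\alpha)$, so $u_\tau$ and $e_\tau$ are $O(e)$ on the window. All error terms below are uniform on the window, and $\langle\cdot\rangle$ denotes the average over $s<\tau\le s+N$.

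*Step 1: dissipation.* Add (2.6) with $p=x_\tau^*$ and (2.7) with $\mu=\lambda_\tau^*$. We have

$$
\|(x_{\tau-1},y_{\tau-1})-z_\tau^*\|_\eta^2\le e_{\tau-1}^2+O(e\Delta)=e_{\tau-1}^2+\alpha\,o(e^2).
$$

By (2.4) and (2.5), $g_\tau=\nabla_x\mathcal L_\tau(x_\tau,y_\tau)+o(e^2)$ and $d_\tau=f_\tau(x_\tau)+o(e^2)$. A Taylor expansion at $x_\tau^*$ now gives

$$
e_\tau^2-e_{\tau-1}^2\le-2\alpha\big[D_\tau+u_\tau^TH_\tau u_\tau+o(e^2)\big],
$$

where

$$
H_\tau=\nabla^2_{xx}\mathcal L_\tau\big(x_\tau^*,\tfrac12(y_\tau+\lambda_\tau^*)\big),\qquad
D_\tau=\nabla_x\mathcal L_\tau(z_\tau^*)^Tu_\tau-y_\tau^Tf_\tau(x_\tau^*)+\lambda_\tau^{*T}\xi_\tau .
$$

Each of the three terms of $D_\tau$, taken with its sign, is nonnegative by the KKT conditions and (2.3). Summing and using (B.1), we get

$$
\langle D_\tau\rangle+\langle u_\tau^TH_\tau u_\tau\rangle\le o(e^2). \tag{B.2}
$$

In particular, each term of $D_\tau$ has average $O(e^2)$.

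*Step 2: rescaling.* Parametrize the window by $\theta=(\tau-s)/N\in[0,1]$. Interpolate $u_\tau/e$ linearly and $y_\tau$ by step functions. Along a subsequence, $s\Delta\to\bar t$, the first interpolants converge uniformly to a Lipschitz function $U$, and the second converge weak-$*$ in $L^\infty$ to some $Y\ge0$. Since $\omega=o(e)$, we have $\|U(0)\|=1$.

Write $(\bar x,\bar\lambda)=z^*(\bar t)$, $a=\nabla_xc(\bar x,\bar t)$ and $J=J(\bar x,\bar t)$, with rows $J_i$. We may also assume that $f_{s,i}(x_s^*)/e$ has a limit in $[-\infty,0]$ for every $i$. Let $I$ be the set of indices for which this limit is zero. These constraints are active at $(\bar x,\bar t)$, and by complementarity $I$ contains the support of $\bar\lambda$.

The vector $f_\tau(x_\tau^*)$ varies by $O(N\Delta)=o(e)$ on the window. For $i\notin I$, the bound on the second term of $D_\tau$ therefore gives $Y_i=0$ a.e.

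For $i\in I$, the functions $d_{\tau,i}/e$ converge uniformly to $J_iU$. Sum (2.3) over a subwindow and divide by $\alpha Ne$. Since $\omega^2=o(e^2)$,

$$
\frac1{Ne}\sum_{\theta_1N<\tau-s\le\theta_2N}\xi_{\tau,i}\ \longrightarrow\ -\int_{\theta_1}^{\theta_2}J_iU\,d\theta\qquad(0\le\theta_1<\theta_2\le1).
$$

Hence $J_iU\le0$ on $[0,1]$. If $\bar\lambda_i>0$, the bound on the third term of $D_\tau$ gives $J_iU\equiv0$. Summing the $i$th component of (2.7) with $\mu=0$ gives $\int_0^1Y_iJ_iU\,d\theta\ge0$, so $Y_iJ_iU=0$ a.e. Finally, the first term of $D_\tau$ gives $(a+J^T\bar\lambda)^TU\equiv0$. Altogether,

$$
a^TU\equiv0,\qquad\bar\lambda_iJ_iU\equiv0,\qquad Y_iJ_iU=0\ \text{a.e.}\qquad(i=1,\dots,m). \tag{B.3}
$$

*Step 3: $U$ is constant.* For any $p_s\in\mathcal X_s$, set $p_\tau=\mathcal P_{\mathcal X_\tau}[p_{\tau-1}]$. The length of this path is at most $LN\Delta=o(e)$. Summing (2.6), we obtain for $s<\tau\le s+N$

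$$
\|x_\tau-p_\tau\|^2-\|x_s-p_s\|^2\le-2\alpha\sum_{j=s+1}^\tau g_j^T(x_j-p_j)+o(e)\big(\|x_s-p_s\|+e\big). \tag{B.4}
$$

Here $g_j=a+J^Ty_j+o(1)$. Take $p_s=x_s$, divide by $e^2$ and use (B.3). In the limit,

$$
\|U(\theta)-U(0)\|^2\le-2\int_0^\theta(a+J^TY)^T(U-U(0))=2\int_0^\theta Y^TJU(0)\le0 .
$$

The last inequality holds because $Y$ is supported on $I$, where $J_iU(0)\le0$. Thus $U\equiv u$ for a unit vector $u$, and $x_{s+N}-x_s=o(e)$.

*Step 4: the average of $Y$ is a multiplier.* Let $\bar Y=\int_0^1Y\,d\theta$ and fix $q\in\mathcal X(\bar t)$. In (B.4), take $p_s=\mathcal P_{\mathcal X_s}[q]$ and $\tau=s+N$. The left-hand side is $o(e)$ by Step 3. Dividing by $e$ gives

$$
(a+J^T\bar Y)^T(\bar x-q)\le0 .
$$

Since $q$ is arbitrary and $\bar Y$ is supported on $I$, we have $\bar Y\in\mathcal M(\bar t)$.

By convexity, $\mu=\frac12(\bar Y+\bar\lambda)$ belongs to $\mathcal M(\bar t)$. By (B.3), $a^Tu=0$ and $\mu_iJ_iu=0$ for all $i$. But (B.2), divided by $e^2$, gives $u^T\nabla^2_{xx}\mathcal L(\bar x,\mu,\bar t)u\le0$. This contradicts Assumption 3.1(c). ∎

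## Appendix C. Proofs of Propositions 3.5 and 4.2

In this appendix $\lambda_1,\lambda_2$ denote the two multipliers, and a prime denotes the next iterate. With $X=b/\omega$ and $\sigma=\lambda_1+\lambda_2-1$, the iteration for (3.6) reads

$$
a'=(1-\alpha)a-\alpha\phi\lambda_2,\qquad X'=X-h\sigma,
$$

$$
\lambda_1'=[\lambda_1+hX]_+,\qquad\lambda_2'=[\lambda_2+hX-h^2\vartheta]_+,\qquad\vartheta:=-\phi a/\alpha .
$$

By induction, $a\le0$, $\vartheta\ge0$ and $\lambda_2\le\lambda_1$.

The proofs of Theorems 3.2 and 4.1 show that the iterates stay in $\mathcal U$. Lemma 3.3 thus gives $\lambda_1\le C$ and $X\le C$. While $X\le-1$, the multiplier $\lambda_1$ falls by at least $h$ per step until both multipliers vanish, and then $X$ increases. Since $|X'-X|\le Ch$, it follows that $|X|\le C$.

**Claim.** *There is $\theta>0$ such that the following holds for small $h_0$. Suppose that $0\le\phi\le\sqrt\alpha$ on an initial segment of the run, and that $\phi\ge\sqrt\alpha/2$ on its last $N=\lceil1/\alpha\rceil$ steps. Then $|a|>\theta\sqrt\alpha$ somewhere on the segment.*

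Suppose instead that $|a|\le\theta\sqrt\alpha$ throughout, with $\theta\le1/4$. Then $\vartheta\le1/4$.

*Step 1: the oscillation persists.* Put

$$
W=X^2+(\lambda_1-1)^2+\lambda_2^2,\qquad V=2X^2+\sigma^2 .
$$

Both equal $1$ initially. We show by induction that both remain at least $1$.

If $\lambda_1'=0$, then $\lambda_2'=0$ and $W',V'\ge1$. Otherwise, convexity of $[\cdot]_+^2$ gives

$$
W'\ge W+h^2(\sigma^2+X^2-2\vartheta\lambda_2)\ge W+\tfrac12h^2(V-\lambda_2)\ge W,
$$

because $\lambda_2\le(1+\sqrt V)/2\le V$. If also $\lambda_2'=0$, then $V'\ge W'\ge1$. If both new multipliers are positive, then $\sigma'=\sigma+2hX-h^2\vartheta$. Since $|\sigma+2hX|\le3V$, in this case

$$
V'\ge V+2h^2V-2h^2\vartheta(\sigma+2hX)\ge V .
$$

*Step 2: averaging.* Let $\langle\cdot\rangle$ be the average over the last $N$ steps, and put $\iota=\theta+h+\omega$. Summing the recursion for $a$ gives $\langle\lambda_2\rangle\le4\theta$. For any bounded quantity $Z$, telescoping gives $\langle Z'-Z\rangle/h=O(\omega)$. We apply this three times.

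For $Z=\lambda_2[X]_+$, we have $(Z'-Z)/h\ge[X]_+^2-C(h+\lambda_2)$. Hence $\langle[X]_+^2\rangle=O(\iota)$.

For $Z=\lambda_1$, we have $[Z'-Z]_+\le h[X]_+$. Hence $\langle|\lambda_1'-\lambda_1|\rangle/h=O(\sqrt\iota)$.

For $Z=(\lambda_1-1)X$, we have $Z'-Z=(\lambda_1'-\lambda_1)X'-h(\lambda_1-1)\sigma$. Hence $\langle(\lambda_1-1)^2\rangle=O(\sqrt\iota)$.

For small $h$, the projection does not act on $\lambda_1$ when $\lambda_1\ge1/2$. At every step, therefore,

$$
|X|\le|\lambda_1'-\lambda_1|/h+C(\lambda_1-1)^2 .
$$

These estimates give $1\le\langle V\rangle\le C\sqrt\iota$, which is false for small $\theta$ and $h_0$. The claim follows.

*Proof of Proposition 4.2.* The origin is a KKT point, so $\bar x\equiv0$ solves (4.1). The run has $T=1/\alpha$ steps. The claim gives an error of at least $\theta\sqrt\alpha=\theta\sqrt h\,\eta^{-1/4}$. ∎

*Proof of Proposition 3.5.* Solving the recursion for $w$ gives, for small $h_0$,

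$$
1-w_T=(1-\alpha)\big(1-(1-\alpha)^T\big)\frac\Delta\alpha\ge\frac{\Delta}{2\alpha}.
$$

Next, suppose that $|X|\le1/4$ during the first $\lceil1/h\rceil$ steps. Then $\lambda_2\le\lambda_1\le1/4$ before each of them, so $X$ reaches $1/2$, a contradiction. The maximal error is thus at least $\omega/4$.

If $\Delta/\alpha\ge\sqrt\alpha/8$, these two bounds suffice. Otherwise the interval $[\sqrt\alpha/2,\sqrt\alpha]$ contains at least $\lceil1/\alpha\rceil$ sampling times, and the claim gives a third lower bound $\theta\sqrt\alpha$. ∎
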